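# Private Adam for Non-Convex Optimization: Sharp Step Size Thresholds and Divergent Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the step size of differentially private (DP) Adam can be on $L$-smooth non-convex losses. The guarantee of Zhou, Chen, Hong, Wu and Banerjee requires a step size of order $(1-\beta_1)\nu/L$, where $\beta_1$ is the momentum and $\nu$ is the constant in Adam's denominator. We show that an explicit surface in hyper-parameter space decides whether the factor $1-\beta_1$ is needed. Without clipping of the second moment, this surface is $\beta_2=\beta_1^4$. On one side, the largest valid step size is of order $\nu/L$. On the other side, unless the clipping level is small, the known condition is optimal up to a constant: beyond it, full-batch Adam increases a fixed one-dimensional loss linearly in time, and the privacy noise does not prevent this. Away from the surface, our upper and lower bounds match in all hyper-parameters. The same transition occurs for convex losses.

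## 1 Introduction

In private stochastic non-convex optimization, an algorithm receives independent samples $z_1,\dots,z_n$ from a distribution $\mathcal P$. Subject to differential privacy [2], it must find a point $w\in\mathbb R^p$ at which the population loss $f$ has a small gradient. It usually works with the empirical loss $\hat f$, where

$$f(w)=\mathbb E_{z\sim\mathcal P}[\ell(w,z)],\qquad \hat f(w)=\frac1n\sum_{j=1}^n\ell(w,z_j).$$

Zhou et al. [1] analyze noisy full-batch versions of gradient descent, RMSprop and Adam. They obtain gradient norm $\tilde O(p^{1/4}/\sqrt{n\epsilon})$ for each. In terms of the normalized step size $h=\eta L/\nu$, their result for RMSprop allows $h\le 1/4$. Their results for Adam [1, Theorems 3 and 6] allow every $\beta_2\in(0,1)$ and every clipping level $\lambda$ for the second moment, but require

$$h\le\Big(\sqrt{\tfrac12+\tfrac{4\beta_1}{(1-\beta_1)^2}}-\tfrac12\Big)\frac{(1-\beta_1)^2}{4\beta_1},\tag{1}$$

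which is about $(1-\beta_1)/2$ for $\beta_1$ near one.

This restriction looks like an artifact of the proof. Momentum without adaptivity converges for every $h<2$ [12]. Near a nondegenerate minimum, Adam itself is stable for $h<2(1+\beta_1)/(1-\beta_1)$ [15]. At $\beta_1=0.9$, the three limits are $0.051$, $2$ and $38$.

In this work, we locate the true threshold $h^*$. It is governed by

$$\chi=\frac{\sqrt\lambda}{\sqrt\lambda+\nu},\qquad \rho=\chi\,\frac{1-\sqrt{\beta_2}}{1-\beta_1^2}.\tag{2}$$

If $\rho$ is bounded away from one, then

$$h^*=\Theta(1)\ \text{ for }\rho<1,\qquad h^*=\Theta\Big(\min\Big\{1,\frac{1-\beta_1}{\chi^2}\Big\}\Big)\ \text{ for }\rho>1 .$$

Our main contribution is the example for $\rho>1$. It is a smooth one-dimensional loss that Adam climbs forever from its standard zero-moment initialization. The example needs no sampling noise and tolerates arbitrary small gradient errors, so it applies to the private algorithm. It shows that (1) is optimal up to a constant as $\beta_1\to1$ when $\lambda\ge\nu^2$ and $\rho$ stays above one by a fixed margin.

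We also prove the matching positive results. When $\beta_2\ge\beta_1^4$, every $h<2$ is valid, which is 39 times the limit (1) at Adam's default $\beta_1,\beta_2$. In this regime $h^*\to4$ as $\beta_1\to1$. Finally, we show that convexity does not move the critical exponent $4$.

Sections 2 and 3 cover related work and preliminaries. Section 4 states the upper and lower bounds, Section 5 treats convex losses, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related work

**Private Non-Convex Optimization:** Variance reduction [3] and warm starts [4] give faster empirical rates than [1], using different algorithms. Arora et al. [3] also note that the population bound of [1] needs $\epsilon$ to be small. Our question concerns the step sizes at which DP Adam works at all. Our examples have $f=\hat f$, so they apply to both the empirical and the population guarantee.

**Convergence of Adam:** The condition $\beta_1^2<\sqrt{\beta_2}$ appears as an assumption in the original paper of Kingma and Ba [5]. Barakat and Bianchi [9] and Belotto da Silva and Gazeau [10] show that its continuous-time analogue suffices for convergence of the Adam differential equation. Barakat and Bianchi [11] also allow steps of order $1/L$ in discrete time, under a stronger restriction on how fast the adaptive step can grow. Part 2 of our Theorem 1 is a discrete version of the energy argument in these works, adapted to clipping and gradient errors. To our knowledge, the necessity of the exponent $4$ was not known.

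**Non-Convergence of Adam:** The counterexamples of Reddi et al. [6] and their successors [7, 8] use losses that change from step to step. For a fixed loss, short cycles are known at large effective step sizes or with $\nu=0$ [13, 14]. Ma et al. [16] observe numerically that Adam becomes unstable when the second moment forgets much faster than the first. Goujaud et al. [17] build losses around prescribed trajectories of the heavy ball method, and part 1 of our Theorem 2 uses that idea. Our main examples have a fixed loss, a positive $\nu$, and $h\to0$ as $\beta_1\to1$.

## 3 Preliminaries

**Notations:** Squares, roots, quotients and minima of vectors are taken coordinate-wise, and $\|\cdot\|$ is the Euclidean norm. The hyper-parameters satisfy $\beta_1,\beta_2\in(0,1)$ and $\eta,\nu,\lambda>0$. Besides (2), we write

$$a=1-\beta_1,\qquad \kappa=1+\sqrt\lambda/\nu=1/(1-\chi),\qquad h=\eta L/\nu .$$

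**Definition 1** (Differential Privacy [2]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(S)\in\mathcal Y\}\le e^\epsilon\,\mathbb P\{\mathcal M(S')\in\mathcal Y\}+\delta$ for all events $\mathcal Y$ and all datasets $S,S'$ that differ in one sample.

We use the two assumptions of [1].

**Assumption 1.** $\|\nabla\ell(w,z)\|\le G$ for all $w$ and $z$.

**Assumption 2.** The loss is bounded below, and each $\ell(\cdot,z)$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz.

## 4 Private Adam and Its Step Size

Algorithm 1 is the Adam recursion of [1], written for a general objective $F$ and general gradient errors $e_t$.

> **Algorithm 1: Adam with gradient errors**
>
> Start from $w_1$, with $m_0=\psi_0=0$. For $t=1,\dots,T$:
> 1. $\tilde g_t=\nabla F(w_t)+e_t$.
> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t$.
> 3. $\psi_t=\beta_2\psi_{t-1}+(1-\beta_2)\tilde g_t^2$ and $v_t=\min(\psi_t,\lambda)$.
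> 4. $w_{t+1}=w_t-\eta\, m_t/(\sqrt{v_t}+\nu)$.

DP Adam takes $F=\hat f$ and independent $e_t\sim\mathcal N(0,\sigma^2I_p)$. It returns $w_R$ for $R$ uniform on $\{1,\dots,T\}$. The parameters in [1] are

$$T=\frac{n\epsilon}{G\sqrt{p\ln(1/\delta)}},\qquad \sigma^2=\frac{c_2G^2T\ln(1/\delta)}{n^2\epsilon^2}=\frac{c_2}{pT},\tag{3}$$

where $c_2$ is the constant in their privacy theorem and we take $T$ to be an integer. Privacy does not depend on $\eta$. The utility analysis rests on a deterministic inequality of the following form.

**Definition 2.** A step size $h$ is *stable* if there is $K=K(h,\beta_1,\beta_2,\kappa)$ such that

$$\sum_{t=1}^T\|\nabla F(w_t)\|^2\le K\Big(L\big(F(w_1)-\inf F\big)+\sum_{t=1}^T\|e_t\|^2\Big)\tag{4}$$

for every $L$-smooth $F$ bounded below, in every dimension, and for all $w_1$, $T$ and $(e_t)$. The threshold $h^*$ is the supremum of the stable step sizes.

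An $L$-smooth function is also $L'$-smooth for $L'>L$, so every $h<h^*$ is stable. Our examples violate stability in a strong sense.

**Definition 3.** Let $F:\mathbb R\to\mathbb R$ be $L$-smooth and bounded below, with bounded derivative. A step size *fails on* $F$ if there are $w_1$ and $e_*,c,T_0>0$ such that every error sequence with $|e_t|\le e_*$ gives

$$\frac1T\sum_{t=1}^TF'(w_t)^2\ge c\qquad\text{for all }T\ge T_0 .$$

It *diverges on* $F$ if, in addition, $F(w_T)\ge cT$ for all $T\ge T_0$.

Table 1 summarizes the two theorems that follow.

**Table 1.** The threshold $h^*$. Constants in $\Theta$ depend only on $\rho_0$.

| Regime | Threshold |
|---|---|
| $\beta_2\ge\beta_1^4$ | $2\le h^*\le4$, and $h^*\to4$ as $\beta_1\to1$ with $\kappa$ fixed |
| $\rho\le\rho_0<1$ | $\Theta(1)$ |
| $\rho\ge\rho_0>1$ | $\Theta(\min\{1,(1-\beta_1)/\chi^2\})$ |

### 4.1 Stable step sizes

**Theorem 1.** (Stability)

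1. For all hyper-parameters, every $h\le\frac1{32}\min\{1,(1-\beta_1)/\chi^2\}$ is stable.
2. If $\rho<1$, every $h<2\min\{1,\kappa(1-\rho)\}$ is stable. In particular, every $h<2$ is stable if $\beta_2\ge\beta_1^4$.
3. For each $\kappa$ and each $h<4$, there is $a_0>0$ such that $h$ is stable whenever $1-\beta_1\le a_0$ and $\beta_2\ge\beta_1^4$.

Clipping was introduced in [1] to keep the adaptive step from vanishing. Theorem 1 shows that it also enlarges the stable range, since lowering $\lambda$ lowers both $\chi$ and $\rho$.

### 4.2 Divergence above the threshold

**Theorem 2.** (Divergence)

1. For all hyper-parameters, every $h>4$ diverges on some $F$.
2. For each $\rho_0>1$ there is a constant $C(\rho_0)$ such that, whenever $\rho\ge\rho_0$, every $h\ge C(\rho_0)(1-\beta_1)/\chi^2$ diverges on some $F$.

Both parts also hold without clipping, that is, for $\lambda=\infty$ and $\chi=1$.

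To see where $\rho$ comes from, view Adam as a particle with momentum $m$ and mass $\nu+\sqrt v$. Where the gradient is negligible, one step multiplies $m^2$ by $\beta_1^2$. It multiplies the mass by as little as $1-\chi(1-\sqrt{\beta_2})$. The kinetic energy $m^2/(\nu+\sqrt v)$ can therefore grow exactly when $\rho>1$.

The mass must later be restored, which costs energy in proportion to the kinetic energy at that moment. Our loss makes this cost small by repeating three pieces:

- A rough, almost level terrace restores the mass while the particle is slow.
- A short, steep drop gives the particle speed.
- A gentle climb lets the mass decay while the particle is fast.

The construction also yields a divergent solution of the autonomous Adam differential equation whenever the second moment forgets more than four times as fast as the first (Appendix B.3). So the constant $4$ in [9, 10] cannot be increased for that equation.

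### 4.3 Consequences for the private algorithm

**Corollary 1.** Run DP Adam with the parameters (3).

1. If $h$ is stable, then under Assumptions 1 and 2, for every dataset,
$$\mathbb E\|\nabla\hat f(w_R)\|^2\le K\big(L(\hat f(w_1)-\inf\hat f)+c_2\big)\frac{G\sqrt{p\ln(1/\delta)}}{n\epsilon}.$$
2. Suppose $h$ fails on $F$ and $G\ge\sup|F'|$. In every dimension, the loss $\ell(w,z)=F(w^1)$ of the first coordinate satisfies both assumptions. From the initial point in Definition 3, for $T\ge T_0$, with probability at least $1-2T\exp(-e_*^2pT/(2c_2))$,
$$\mathbb E_R\|\nabla f(w_R)\|^2=\mathbb E_R\|\nabla\hat f(w_R)\|^2\ge c .$$

In part 2, neither $F$ nor $c$ depends on $n$, $p$, $\epsilon$ or $\delta$, so more data does not help. For stable $h$, inequality (4) also holds with $F=f$ and $e_t=\tilde g_t-\nabla f(w_t)$. Any bound on this estimation error then gives a population guarantee over the whole stable range.

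## 5 Convex Risk Analysis

The loss in Theorem 2 is far from convex. The next theorem shows that the transition does not depend on this.

**Theorem 3.** (Convex losses) For each $r>4$ there is a constant $C_r$ with the following property. If $\beta_2=\beta_1^r$, $1-\beta_1\le1/C_r$ and $C_r\nu^2\le\lambda\le\infty$, then every $h\ge C_r(1-\beta_1)$ fails on some convex $F$.

For $r\le4$, every $h<2$ is stable even without convexity. For $r>4$ and large $\lambda$, the threshold tends to zero as $\beta_1\to1$ even with convexity. The example is a smoothed V-shaped well with steep outer walls. The iterates oscillate in it forever, and the walls restore the mass near the turning points, where the speed is small.

## 6 Conclusion

We have determined the step size threshold of DP Adam up to constants on both sides of the surface $\rho=1$. For $\beta_2\ge\beta_1^4$, we have also found its exact limit as $\beta_1\to1$. A guarantee that covers all $\beta_2$ and $\lambda$, as that of [1] does, must keep the factor $1-\beta_1$.

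We do not determine $h^*$ in the window $\rho\to1$, except where $\beta_2\ge\beta_1^4$, and we have not optimized $K$, $C(\rho_0)$ or $C_r$. As in [1], $\nu$ is treated as a constant, and the gradients in our examples scale with it.

## A Proofs for Section 4.1

Replacing $F(w)$ by $LF(w/L)$ and $\eta$ by $L\eta$ leaves the gradient sequence unchanged, so assume $L=1$. Write $\beta=\beta_1$, $g_t=\nabla F(w_t)$, and

$$q_t=\sqrt{v_t}/\nu,\qquad s_t=1+q_t,\qquad u_t=m_t/s_t,\qquad z_t=\tilde g_t-m_{t-1}.$$

Set $\tilde g_t,q_t,u_t,z_t$ to zero for $t\le0$. Then $w_{t+1}=w_t-hu_t$ and $m_t-m_{t-1}=az_t$. In each coordinate,

$$0\le q_t\le\chi\kappa,\qquad q_t\ge\sqrt{\beta_2}\,q_{t-1}.$$

Let $U^2=\sum_{t\le T}\|u_t\|^2$, and define $M,Z,E$ in the same way from $m_t,z_t,e_t$. Let $D_t=F(w_{t+1})-\inf F$, so that $\|g_{t+1}\|^2\le2D_t$. Smoothness gives

$$D_T+h\sum_t\langle\tilde g_t,u_t\rangle\le D_0+\tfrac{h^2}2U^2+hEU.\tag{5}$$

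Since $z_t=\beta z_{t-1}+\tilde g_t-\tilde g_{t-1}$, the triangle inequality gives

$$aZ\le\Big(\sum_t\|\tilde g_t-\tilde g_{t-1}\|^2\Big)^{1/2}\le\sqrt{2D_0}+hU+2E.\tag{6}$$

Write $X\preceq Y$ if $X\le Y+K'(D_0+E^2)$ for some $K'=K'(h,\beta_1,\beta_2,\kappa)$. We have $g_t=m_{t-1}+z_t-e_t$ and $M\le\kappa U$. By (6), stability therefore follows once we show $U^2\preceq0$.

### A.1 Proof of Theorem 1, part 1

We have $\tilde g_t=m_t+\beta z_t$ and

$$a\sum_t\langle z_t,m_t\rangle=\sum_t\langle m_t-m_{t-1},m_t\rangle\ge0 .$$

Also $|u_t-m_t/\kappa|\le\chi|u_t|$ in each coordinate. Hence

$$\sum_t\langle\tilde g_t,u_t\rangle\ge U^2+\beta\sum_t\langle z_t,u_t-m_t/\kappa\rangle\ge U^2-\chi ZU.\tag{7}$$

We claim that $h\chi ZU\preceq D_T+\frac h2U^2$. If $\chi\ge1/2$, then $h\chi/a\le1/16$, and the claim follows from (6).

If $\chi<1/2$, then $M\le2U$. Using $\tilde g_t=\frac12(m_t+m_{t-1})+(1-\frac a2)z_t$ and then summation by parts,

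$$\begin{aligned}\tfrac12\|m_T\|^2+\tfrac a2Z^2&\le\sum_t\langle\tilde g_t,m_t-m_{t-1}\rangle\\&\le\langle g_{T+1},m_T\rangle-\sum_t\langle g_{t+1}-g_t,m_t\rangle+aEZ\\&\le D_T+\tfrac12\|m_T\|^2+2hU^2+aE^2+\tfrac a4Z^2 .\end{aligned}$$

So $Z^2\le\frac4a(D_T+2hU^2)+4E^2$. Since $h\chi^2/a\le1/32$,

$$h\chi ZU\le\tfrac h4U^2+h\chi^2Z^2\le\tfrac18D_T+\tfrac h2U^2+hE^2 ,$$

which proves the claim.

Combining the claim with (5) and (7) gives $\frac{1-h}2U^2\preceq EU\preceq\frac14U^2$. As $h\le1/32$, we get $U^2\preceq0$. ∎

### A.2 Proof of Theorem 1, part 2

In each coordinate,

$$a\tilde g_tu_t=(u_t^2-\beta u_{t-1}u_t)+(q_tu_t^2-\beta q_{t-1}u_{t-1}u_t).$$

The first bracket equals $au_t^2+\frac\beta2(u_t^2-u_{t-1}^2)+\frac\beta2(u_t-u_{t-1})^2$. Since $2\beta u_{t-1}u_t\le u_{t-1}^2+\beta^2u_t^2$, the second is at least

$$\tfrac12(q_tu_t^2-q_{t-1}u_{t-1}^2)+\tfrac12(q_t-\beta^2q_{t-1})u_t^2 .$$

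By the definition of $\rho$,

$$q_t-\beta^2q_{t-1}\ge(1-\beta^2)(1-\rho/\chi)q_{t-1}\ge-2a\kappa(\rho-\chi)_+ .$$

Also $1-\kappa(\rho-\chi)_+=\min\{1,\kappa(1-\rho)\}$. With $V^2=\sum_t\|u_t-u_{t-1}\|^2$, summing gives

$$\sum_t\langle\tilde g_t,u_t\rangle\ge\min\{1,\kappa(1-\rho)\}\,U^2+\frac\beta{2a}V^2.\tag{8}$$

For $h<2\min\{1,\kappa(1-\rho)\}$, (5) and (8) yield $U^2\preceq0$. If $\beta_2\ge\beta^4$, then $\rho\le\chi$ and the minimum equals one. ∎

### A.3 Proof of Theorem 1, part 3

Let $h<4$, $\beta_2\ge\beta^4$ and $a\le1/3$. From (5) and (8), $V^2\preceq8aU^2$.

The trapezoid rule for a function with Lipschitz derivative gives

$$F(w_{t+1})-F(w_t)\le-\tfrac h2\langle g_t+g_{t+1},u_t\rangle+\tfrac{h^2}4\|u_t\|^2 .$$

Sum over $t$ and use $-\frac h2\langle g_{T+1},u_T\rangle\le D_T+\frac{h^2}8\|u_T\|^2$. This yields

$$\sum_t\langle\tilde g_t,u_t+u_{t-1}\rangle\le\tfrac2hD_0+\tfrac h2U^2+2EU+\|u_T\|^2.\tag{9}$$

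In each coordinate, put $j_t=q_t-\sqrt{\beta_2}q_{t-1}\in[0,\kappa]$ and $c_t=1+(\sqrt{\beta_2}-\beta)q_{t-1}/a$. Expanding $a\tilde g_t=s_tu_t-\beta s_{t-1}u_{t-1}$ gives

$$\tilde g_t(u_t+u_{t-1})=\frac{s_tu_t^2-s_{t-1}u_{t-1}^2}a+s_{t-1}u_{t-1}^2+\Big(c_t+\frac{j_t}a\Big)u_tu_{t-1}.$$

Since $|\sqrt{\beta_2}-\beta|\le a$, we have $|c_t|\le\kappa$ and $s_{t-1}+c_t\ge2$. The telescoping term sums to at least $3\|u_T\|^2$. Let $\Sigma$ be the sum of $j_t|u_tu_{t-1}|$ over all times and coordinates with $u_tu_{t-1}<0$. Then (9) implies

$$(2-h/2)U^2\le\kappa UV+\Sigma/a+2EU+2D_0/h.\tag{10}$$

Set $\iota=(2-h/2)/5$ and $N=\lceil8\kappa^2/\iota^2\rceil$. Take $a$ so small that $2a\kappa\le\iota$ and $\beta^{4N}\ge1/2$. The terms of $\Sigma$ with $j_t\le\iota$ contribute at most $\iota V^2/4\preceq2\iota aU^2$.

Now consider a term with $j_t>\iota$. Then $\psi_{t-1}\le\lambda$, since otherwise $j_t\le(1-\sqrt{\beta_2})\kappa\le\iota$. It follows that $\iota<j_t\le\sqrt{1-\beta_2}\,|\tilde g_t|/\nu$, and so

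$$\frac{1-\beta_2}2\sum_{i=1}^N\tilde g_{t-i}^2\le\psi_{t-1}\le\kappa^2\nu^2\le\frac{\kappa^2(1-\beta_2)}{\iota^2}\,\tilde g_t^2 .$$

Some $1\le i\le N$ therefore has $|\tilde g_{t-i}|\le|\tilde g_t|/2$. This gives

$$\tilde g_t^2\le4N\sum_{i=0}^{N-1}(\tilde g_{t-i}-\tilde g_{t-i-1})^2 .$$

At a sign change, $a|\tilde g_t|=|m_t|+\beta|m_{t-1}|$, so $|u_tu_{t-1}|\le a^2\tilde g_t^2$. By (6), all such terms together contribute $\preceq128\kappa N^2a^2U^2$.

Finally, $\kappa UV\preceq(\iota+2\kappa^2a/\iota)U^2$ and $2EU\preceq\iota U^2$. So (10) becomes

$$5\iota U^2\preceq\big(4\iota+2\kappa^2a/\iota+128\kappa N^2a\big)U^2 .$$

For small $a$, this gives $U^2\preceq0$. ∎

## B Proofs for Section 4.2

### B.1 Proof of Theorem 2, part 1

Again take $L=1$. We specify the downhill slope $\gamma=-F'$ and reverse the signs of $m_t$ and $e_t$. Let $c=\min\{1,ha/4,(h-4)/16\}$. For a small $g>0$, define

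$$\bar m_t=(1-\beta_1^t)g,\qquad \bar w_1=0,\qquad \bar w_{t+1}=\bar w_t+h\bar m_t .$$

On $I_t=[\bar w_t-cg,\bar w_t+cg]$, put $\gamma(w)=g-(w-\bar w_t)/h$. These intervals are at least $2cg$ apart, so $\gamma$ is $1$-Lipschitz on their union. Extend it to $w\ge-cg$ by

$$\gamma(w)=\sup_{w'\in\bigcup_tI_t}\big(\gamma(w')-|w-w'|\big).$$

To the left of $-cg$, let $\gamma$ fall to zero at unit rate and stay there.

The function $\gamma$ is bounded and $1$-Lipschitz. For $w\ge0$, it satisfies $\gamma(w)\le(1+2c)g-\min_t|w-\bar w_t|$. Its mean on $[\bar w_t,\bar w_{t+1}]$ is thus at most $(1+2c)g-h\bar m_t/4$, which has a negative limit. So $F$ is bounded below and $F(\bar w_t)$ grows linearly.

It remains to show that $w_t\in I_t$ for all $t$ when $w_1=0$. Let $X_t=w_t-\bar w_t$ and $Y_t=m_t-\bar m_t$. If the claim holds up to time $t$, then

$$Y_t=\beta_1Y_{t-1}-aX_t/h+ae_t,\qquad X_{t+1}=X_t+hY_t+h(1/s_t-1)m_t ,$$

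where $s_t=1+\sqrt{v_t}/\nu$. The linear part of the map $(X_t,Y_{t-1})\mapsto(X_{t+1},Y_t)$ has trace $2\beta_1$ and determinant $\beta_1$. Its eigenvalues have modulus $\sqrt{\beta_1}<1$.

If $e_*\le g$, then $|m_t|,\sqrt{v_t}\le3g$, so $|(1/s_t-1)m_t|\le9g^2/\nu$. Therefore $|X_{t+1}|\le B(e_*+g^2/\nu)$ for some $B=B(h,\beta_1)$. Choosing $g$ and then $e_*$ small makes this at most $cg$, which closes the induction. On $I_t$ we have $|F'|\ge3g/4$, so $h$ diverges on $F$. ∎

### B.2 Proof of Theorem 2, part 2

**Rescaling.** Fix $\vartheta\in(0,1)$, $\Gamma>0$, and a profile $\Phi$ whose slope $\gamma=-\Phi'$ is $\Lambda$-Lipschitz. Put

$$d=\frac a\vartheta,\qquad l=\frac{\eta\Gamma\vartheta}{d(\nu+\Gamma)},\qquad F(w)=\Gamma l\,\Phi(w/l).$$

Then $F$ is $L$-smooth whenever

$$h\ge\Lambda(1+\Gamma/\nu)\,a/\vartheta^2.\tag{11}$$

Use the variables $y_t=w_t/l$, $\mu_t=-m_t/(\Gamma\vartheta)$, $\xi_t=-e_t/\Gamma$ and $\tilde\gamma_t=\gamma(y_t)+\xi_t$. Algorithm 1 becomes

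$$\mu_t=\mu_{t-1}+d(\tilde\gamma_t-\vartheta\mu_{t-1}),\qquad \Delta_t:=y_{t+1}-y_t=\frac{d\mu_t}{S_t},\qquad S_t=\frac{\nu+\sqrt{v_t}}{\nu+\Gamma}.\tag{12}$$

In particular,

$$\tfrac12\mu_t^2-\tfrac12\mu_{t-1}^2=S_t(\tilde\gamma_t-\vartheta\mu_{t-1})\Delta_t-\tfrac12(\mu_t-\mu_{t-1})^2.\tag{13}$$

**Constants.** After decreasing $\rho_0$ if necessary, write $\rho_0=(1+\omega)^2$ with $\omega\in(0,1]$. Choose

$$\vartheta=\frac\chi{1+\omega},\qquad \Gamma=\frac{\nu\vartheta}{1-\vartheta}\le\sqrt\lambda,\qquad k=1+\frac1\omega .$$

Then $S_t=1-\vartheta(1-\sqrt{v_t}/\Gamma)\ge1-\vartheta\ge1/k$, and $1+\Gamma/\nu\le k$. Next, set

$$\alpha=\Big(\frac\omega{100}\Big)^2,\quad H=\frac{\alpha^4}2,\quad P=5k^2\ln\frac1\alpha,\quad \mu_*=\frac{\alpha^2H}{2kP},\quad W_*=\frac{\mu_*^2}4 .$$

Fix $0<\tau\le\mu_*^2/20$ such that $P/\tau$ is an integer. Last, let $\zeta>0$ be sufficiently small in terms of $\omega$. Throughout this proof, $O(\cdot)$ hides constants that depend only on $\omega$, and not on $\zeta$.

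We prove the theorem with $C(\rho_0)=16/\zeta^2$. If $a/\vartheta^2>\zeta^2$, then $C(\rho_0)a/\chi^2>4$ and part 1 applies. So we may assume the first condition below, and we restrict the errors by the second:

$$d\le\zeta^2\vartheta,\qquad |\xi_t|\le\zeta\vartheta.\tag{14}$$

The hypothesis on $\rho$ gives $1-\sqrt{\beta_2}\ge(1+\omega)(2-a)d\ge(2+\omega)d$. Hence

$$\beta_2\le e^{-2(2+\omega)d}.\tag{15}$$

**The profile.** Let $\Phi_0$ be continuous and piecewise linear, with $\Phi_0(y)=-y$ for $y\le0$. Write $\gamma_0=-\Phi_0'$, taken right-continuous. On $[0,\infty)$, $\Phi_0$ is periodic, and each period has three pieces. Put $\iota=\vartheta k\mu_*$.

1. The *terrace* consists of $P/\tau$ teeth. Each has $\gamma_0=1$ for length $\tau(1+\iota)/2$, followed by $\gamma_0=-1$ for length $\tau(1-\iota)/2$.
2. The *drop* has $\gamma_0=1$ until the height reaches $-H$.
3. The *climb* has $\gamma_0=-\alpha$ until the height returns to $0$.

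Measuring $y$ from the start of a period, on the terrace we have

$$-\tau\le\Phi_0(y)+\iota y\le0.\tag{16}$$

Let $\Phi(y)$ be the average of $\Phi_0$ over $[y-\zeta,y+\zeta]$. Then $|\gamma|\le1$, $|\Phi-\Phi_0|\le\zeta$ and $\Lambda=1/\zeta$. Thus (11) holds for $h\ge C(\rho_0)a/\chi^2$. We start at $y_1=-3k$.

**Step 1: launch and speed limit.** While $y_t\le0$, we have $\tilde\gamma_t\ge3/4$. So $\mu_t$ grows by at least $d/4$ per step until it reaches $1/2$, which happens within distance $k$. Afterwards $\mu_t=(1-a)\mu_{t-1}+a\tilde\gamma_t/\vartheta$ stays at least $1/2$. Thus the step $t_0$ with $y_{t_0}\le0<y_{t_0+1}$ has $\mu_{t_0}\ge1/2$.

Let $t_1$ be the first time after $t_0$ with $\mu_{t_1}<\mu_*/4$, and let $Y=y_{t_1}$. If there is no such time, both are infinite. We will show that this is the case.

Define the energy $W_t=\frac12\mu_t^2+\Phi(y_{t+1})$. By (13) and smoothness,

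$$W_t-W_{t-1}=-\vartheta\Big[\Big(1-\frac{\sqrt{v_t}}\Gamma\Big)\gamma(y_t)+S_t\mu_{t-1}\Big]\Delta_t+S_t\xi_t\Delta_t-\tfrac12(\mu_t-\mu_{t-1})^2+\mathcal R_t,\tag{17}$$

where $|\mathcal R_t|\le\Delta_t^2/(2\zeta)$. Note that $\sqrt{v_t}/\Gamma\le1+\zeta$. If $\mu_t\ge4k$, the right side of (17) is at most

$$\vartheta\Delta_t\big[1+2\zeta-(\mu_t-2d)/k+\zeta k\mu_t\big]\le0 .$$

Also $-1\le\Phi\le3k$ on $[-3k,\infty)$. By induction, $W_t\le8k^2+3k$ for $t<t_1$, and so $\mu_t\le5k$. Consequently $|\mu_t-\mu_{t-1}|=O(d)$ for $t\le t_1$, and

$$d\mu_*/8\le\Delta_t\le5k^2d\qquad(t_0\le t<t_1).\tag{18}$$

**Step 2: energy balance.** Define an idealized second moment by $q_0=0$ and

$$q_t^2=\beta_2q_{t-1}^2+(1-\beta_2)\gamma_0(y_t)^2,\qquad 0\le q_t\le1 .$$

For $y\in[y_t,y_{t+1})$ with $t<t_1$, write $\mu(y),q(y),W(y)$ for $\mu_t,q_t,W_t$. Then

$$\tfrac12\mu(y)^2=W(y)-\Phi_0(y)+O(\zeta).\tag{19}$$

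We claim that for $0\le y\le y'<Y$ with $y'-y\le P+1$,

$$W(y')-W(y)\ge-\vartheta\int_y^{y'}\big[(1-q)\gamma_0+\mu\big]-O(\vartheta\sqrt\zeta).\tag{20}$$

By (18), the interval contains $J=O(1/d)$ steps. By (14), the last three terms of (17) are $O(\vartheta\zeta d)$ per step. Also $S_t\mu_{t-1}\le\mu_t+O(\zeta)$.

Unless $y_t$ is within $2\zeta$ of a corner of $\Phi_0$, the function $\gamma_0$ equals $\gamma(y_t)$ on all of $[y_t,y_{t+1})$. Among any $J$ consecutive steps before $t_1$, only $O(\zeta/d)$ are that close to a corner. This follows from (18) and the absence of corners during the launch.

Hence $|\tilde\gamma_t^2-\gamma_0(y_t)^2|$ sums to $O(\zeta/d)$ over any such $J$ steps. The sequence $\psi_t/\Gamma^2-q_t^2$ is a combination of time shifts of $\tilde\gamma_t^2-\gamma_0(y_t)^2$ with total weight at most one, so it obeys the same bound. Since $q_t^2\le1\le\lambda/\Gamma^2$,

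$$|\sqrt{v_t}/\Gamma-q_t|\le|\psi_t/\Gamma^2-q_t^2|^{1/2}.$$

By Cauchy–Schwarz, the left side sums to $O(\sqrt\zeta/d)$. Summing (17) now proves (20), as the two partial steps at the ends contribute $O(\vartheta d)$.

Steps 3 and 4 prove the following statement about one period, for points below $Y$.

> $(\ast)$ If $W\ge W_*$ at the start of the period, then $W-\Phi_0\ge\mu_*^2/8$ throughout it, and $W\ge W_*$ at its end.

**Step 3: the terrace.** Measure $y$ from the start of the period, and let $V(y)=W(y)+\iota y$. On the terrace $\gamma_0^2=1$, so $1-q$ is nonincreasing. The second mean value theorem and (16) give $\int_y^{y'}(1-q)(\gamma_0-\iota)\le\tau$. Since $\iota(1-\vartheta)\ge\vartheta\mu_*$, (20) yields

$$V(y')-V(y)\ge\vartheta\int_y^{y'}(\mu_*-\mu)-2\vartheta\tau .$$

Wherever $V<W_*$, (16) and (19) give $\mu\le\mu_*$. Apply the last display from the last point at which $V\ge W_*$, taking a limit if the supremum is not attained. This shows that on the whole terrace,

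$$W-\Phi_0\ge V\ge W_*-2\vartheta\tau\ge0.15\,\mu_*^2.\tag{21}$$

By (18), crossing the terrace takes at least $\ln(1/\alpha)/d-1$ steps. By (15), $1-q\le\alpha^2$ at its end. This remains true on the drop.

**Step 4: the drop and the climb.** These two pieces have total length at most $2H/\alpha$, and $(1-q)\gamma_0\le\alpha^2$ on both. Wherever $W\le10\alpha H$, (19) gives $\mu\le2\alpha^2$. By (20), a stretch on which $W\le10\alpha H$ therefore loses at most $7\alpha H$ of energy.

If $W$ ever exceeds $10\alpha H$ on these pieces, it follows that $W\ge3\alpha H\ge W_*$ for the rest of the period. Since $\Phi_0\le0$, this is enough for $(\ast)$ at all later points. It remains to consider points up to which $W\le10\alpha H$ has held since the end of the terrace.

On the drop, $\Phi_0$ falls at rate one, while $W$ falls at rate at most $3\vartheta\alpha^2$, up to the error in (20). So (21) gives $W-\Phi_0\ge\mu_*^2/8$ there. At the bottom,

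$$W\ge W_*-\vartheta\big(2\tau+k\mu_*P+3\alpha^2H+O(\sqrt\zeta)\big)\ge W_*-4\vartheta\alpha^2H.\tag{22}$$

By (19), the value of $\mu$ at the bottom is at least $\alpha^2(1-\alpha)$.

Let $x\in[0,1]$ be the fraction of the climb completed. Then $\Phi_0=-H(1-x)$ and $dy=(H/\alpha)\,dx$. By (19),

$$\mu\le\alpha^2\big(\sqrt{1-x}+4\sqrt\alpha\big).\tag{23}$$

Both neighbors of the climb slope downhill, so $\gamma\ge-\alpha$ on it. By (12), each step there lowers $\mu$ by at most $d\alpha(1+3\alpha)$. The number $j$ of steps taken on the climb up to position $x$ therefore satisfies

$$jd\ge s:=\alpha\big(1-\sqrt{1-x}-5\sqrt\alpha\big)_+ .$$

For $x<1$, we have $q^2\le\alpha^2+(1-\alpha^2)\beta_2^j$. Using (15) and $s\le\alpha$,

$$1-q\ge\tfrac12(1-\alpha^2)\big(1-e^{-2(2+\omega)s}\big)\ge(2+\omega)s-10\alpha^2 .$$

Together with (23), this gives

$$\alpha(1-q)-\mu\ge\alpha^2\big[(2+\omega)-(3+\omega)\sqrt{1-x}-20\sqrt\alpha\big].$$

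The margin $\omega>0$ now produces a net gain, because

$$\int_0^x\big[(2+\omega)-(3+\omega)\sqrt{1-x'}\big]dx'\ge(2+\omega)x-\tfrac23(3+\omega)\ge\frac\omega3-3(1-x).$$

By (20), (22) and the choice of $\alpha$,

$$W\ge W_*+\vartheta\alpha H\Big[\frac\omega3-3(1-x)-20\sqrt\alpha-4\alpha\Big]-O(\vartheta\sqrt\zeta)\ge W_*-3\alpha H(1-x).$$

So $W-\Phi_0\ge W_*$ on the climb, and $W\ge W_*$ at its end. This proves $(\ast)$.

**Step 5: divergence.** Step 1 gives $W(0)\ge1/8-O(d)\ge W_*$. By induction over periods, $(\ast)$ and (19) give $\mu\ge\mu_*/3$ on $[0,Y)$. One step changes $\mu$ by $O(d)$, so $t_1$ cannot be finite.

Thus (18) holds forever, and $y_t$ grows linearly. In each period, a fraction of the steps bounded away from zero has $|\gamma(y_t)|=1$. So $h$ fails on $F$.

Finally, replace $\Phi(y)$ by $\Phi(y)+\zeta\vartheta y/2$, and allow errors $|\xi_t|\le\zeta\vartheta/2$. Every run on this profile is a run on $\Phi$ with errors satisfying (14). The new profile has the same smoothness and a bounded slope, and it tends to $+\infty$ in both directions. It grows linearly along the run, so $h$ diverges on the corresponding $F$. ∎

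### B.3 The continuous-time limit

Take $\lambda=\infty$, $\beta_2=\beta_1^r$ with $r>4$, $\eta=a$ and zero errors. As $a\to0$, we have $\rho\to r/4$. For a fixed $\rho_0\in(1,r/4)$, the function $F$ above does not depend on $a$.

Placed at times $ta$, the iterates form uniformly Lipschitz Euler polygons for

$$\dot m=F'(w)-m,\qquad \dot v=r\big(F'(w)^2-v\big),\qquad \dot w=-m/(\nu+\sqrt v).$$

A subsequence converges locally uniformly to a solution. The lower bound in (18) passes to the limit, so $F(w)\to\infty$ along this solution.

## C Proofs for Section 4.3

For part 1 of Corollary 1, take expectations in (4), use $\mathbb E\sum_t\|e_t\|^2=Tp\sigma^2=c_2$, and divide by $T$.

For part 2, the first coordinate runs Algorithm 1 on $F$ with $\mathcal N(0,\sigma^2)$ errors. All $T$ errors are at most $e_*$ in absolute value, except with probability at most $2T\exp(-e_*^2/(2\sigma^2))$. Substituting (3) gives the claim. ∎

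## D Proofs for Section 5

The proof of Theorem 3 uses the method of averaging [18], applied directly to the recursion. We use (12) with $\Gamma=\nu$ and a small constant $\vartheta$. In this section $v$ denotes the second moment divided by $\nu^2$, so $S=(1+\sqrt v)/2$. The constants $\theta,W_+,\zeta,N,\vartheta$ are chosen in that order and depend only on $r$.

**The well.** For small $\theta>0$, let

$$A=\theta^{-3},\qquad \Phi_0(y)=\max\{|y|,\,1+A(|y|-1)\}.$$

For a convex well $\Phi$ and a level $W$, let $\langle\cdot\rangle_W$ denote the average with density proportional to $(W-\Phi)^{-1/2}$ on $\{\Phi<W\}$. For any constant $S$, this is the time average along the periodic orbit of

$$\dot y=\mu/S,\qquad \dot\mu=\gamma(y)\tag{24}$$

with energy $\mu^2/(2S)+\Phi=W$. Define

$$Q_0(W)=\langle\gamma^2\rangle_W,\qquad Q_1(W)=\frac{\langle(W-\Phi)\gamma^2\rangle_W}{\langle W-\Phi\rangle_W},$$

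$$\mathcal G(W,v)=\frac r2\,\frac{\sqrt v}{1+\sqrt v}\Big(1-\frac{Q_1(W)}v\Big)-2 .$$

Consider $\Phi_0$ at level $W=1+x^2$ with $x\ge\theta$. On $y\ge0$, the integral of $(W-\Phi_0)^{-1/2}$ is at most $2$ over $[0,1]$ and equals $2x/A$ over the wall. So

$$Q_0(W)\ge\frac{A^2x}{A+x}>\frac1{2\theta^2}.$$

At $x=\theta$, the integral of $(W-\Phi_0)^{1/2}$ is at least $2/3$ over $[0,1]$ and equals $2\theta^3/(3A)$ over the wall. So $Q_1\le1+A\theta^3=2$ there. Also $Q_1(W)\to A^2$ as $W\to\infty$.

Put

$$W_-=1+\theta^2,\qquad v_-=\frac1{4\theta^2},\qquad v_+=A^2+1,\qquad B=\ln(2A)+3r+6 .$$

Since $r>4$, we can choose $\theta$ small and then $W_+\ge e^{2B}W_-$ large so that, for all $W\in[W_-,W_+]$ and $v\in[v_-,v_+]$,

$$Q_0(W)>2v_-,\qquad \mathcal G(W_-,v)>0,\qquad \mathcal G(W_+,v)<0.\tag{25}$$

Let $\Phi$ be the average of $\Phi_0$ over windows of radius $\zeta$. It is convex and nonnegative, and its slope is Lipschitz and bounded by $A$. It differs from $\Phi_0$ only near the corners, which are away from the turning points at these levels. So (25) holds for $\Phi$ when $\zeta$ is small.

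Assume $d\le\vartheta^2$, $|\xi_t|\le\vartheta^2$ and $\lambda\ge v_+\nu^2$. Then $\tilde\gamma_t^2\le v_+$, so $v_t\le v_+$ and clipping is never active. By (11), taking $C_r$ large ensures $L$-smoothness and the conditions on $d$ and $\lambda$.

**One step.** Let $\mathcal K_t=\mu_t^2/(2S_t)$ and $W_t=\mathcal K_t+\Phi(y_{t+1})$. While $W\le2W_+$, identity (13) and smoothness give

$$W_t-W_{t-1}=\mathcal K_{t-1}\Big(\frac{(1-2a)S_{t-1}}{S_t}-1\Big)+O(\vartheta a).\tag{26}$$

Since $1-\beta_2=ra+O(a^2)$,

$$v_t-v_{t-1}=ra\big(\gamma(y_t)^2-v_{t-1}\big)+O(\vartheta a).\tag{27}$$

When $v=v_{t-1}\ge v_-/2$, substituting (27) into (26) yields

$$W_t-W_{t-1}=a\mathcal K_{t-1}\Big[\frac r2\,\frac{\sqrt v}{1+\sqrt v}\Big(1-\frac{\gamma(y_t)^2}v\Big)-2\Big]+O(\vartheta a).\tag{28}$$

**One block.** Group the steps into blocks of $J=\lceil N/d\rceil$. Suppose a block starts at $(W,v)\in[W_-,W_+]\times[0,v_+]$. During the block, $v$ changes by $O(N\vartheta)$ and $S$ by $O(\sqrt{N\vartheta})$.

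So (12) is an Euler scheme for (24) over time $N$, with perturbations that vanish as $\vartheta\to0$. By Gronwall's inequality, it stays uniformly close to the periodic orbit. The periods are uniformly bounded, so averages along the orbit over time $N$ differ from $\langle\cdot\rangle_W$ by $O(1/N)$.

Summing (27) and (28), the changes over the block are

$$\Delta v=Ja\big[r(Q_0(W)-v)+o(1)\big],$$

$$\Delta W=Ja\big[\langle W-\Phi\rangle_W\,\mathcal G(W,v)+o(1)\big]\qquad\text{if }v\ge v_- .$$

The terms $o(1)$ are uniformly as small as we wish, once $N$ is large and then $\vartheta$ is small. The factor $Ja=O(N\vartheta)$ is also as small as we wish.

By (25) and continuity, these changes point inward near each of the faces $W=W_-$, $W=W_+$ and $v=v_-$. Hence the rectangle $[W_-,W_+]\times[v_-,v_+]$ is preserved from block to block.

**Entering the rectangle.** Start with zero moments at a point where $\Phi(y_1)=e^BW_-$. While $W\in[W_-,W_+]$ and $v<v_-$, each block raises $v$ by at least $Jav_-$. So $v\ge v_-$ at the end of some block within $2/a$ steps, provided that $W$ stays in range.

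It does stay in range. Since $0\le\mathcal K_{t-1}\le W_{t-1}$, (26) gives

$$|\ln(W_t/W_{t-1})|\le|\ln(S_t/S_{t-1})|+3a .$$

We have $S_t\in[1/2,A]$ and $S_t\ge\sqrt{\beta_2}\,S_{t-1}$. The total variation of $\ln S$ over $2/a$ steps is therefore at most $\ln(2A)+3r$. Thus $\ln W$ changes by at most $B$, and $W$ remains in $[W_-,W_+]$.

After entry, $v_t\ge v_-/2$ at every step. Therefore

$$\sum_{t\le T}\tilde\gamma_t^2\ge\sum_{t\le T}v_t\ge(T-2/a)\,v_-/2 .$$

Since $\gamma(y_t)^2\ge\tilde\gamma_t^2/2-\vartheta^4$, the average squared gradient stays bounded away from zero. So $h$ fails on the convex function $F$. ∎
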